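# The lifting dimension of convex Koopman state estimation, with application to data-enabled moving horizon estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koopman-based estimators lift a nonlinear system so that estimation becomes convex, and their guarantees presuppose a detectable lifted model. We study whether such a model exists and how large it must be. The models considered, called convex surrogates, consist of a lifting of the state and a convex one-step relation indexed by the measured input and output. We prove that every exponentially detectable Lipschitz system on a compact convex invariant set has a detectable convex surrogate of finite dimension, with no residual error.

Let $\kappa$ bound the Lipschitz constant and the detectability gain, and fix a detectability window of at least three steps. For $n_x\ge8$ states and $\kappa$ above an absolute constant, the worst-case lifting dimension is $\kappa^{\Theta(n_x)}$, even with a single input. If the state Jacobian is also $\kappa$-Lipschitz and the $n_u$ inputs lie in the unit ball, it is $(n_x\kappa^{\min\{n_x,n_u\}})^{\Theta(1)}$, and $n_x\kappa^{O(n_u)}$ coordinates suffice. The lower bounds hold for every lifting function of the state.

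Given offline data that cover the state and input sets, the surrogates yield a moving horizon estimator that solves a linear program. It is robustly exponentially stable up to an offset proportional to the resolution and noise of the data. Its stability condition can be checked on the data.

## 1. Introduction

Feedback control and process monitoring rely on states that often cannot be measured online. Moving horizon estimation (MHE) recovers them by fitting a trajectory to recent measurements. Incremental detectability is necessary for robust estimation (Allan et al. (2021)), and its exponential form makes MHE robustly stable (Knüfer and Müller (2018), Schiller et al. (2023)). These guarantees require a model and the global solution of a nonconvex program.

For linear systems, the fundamental lemma of Willems et al. (2005) leads to a convex MHE built directly from data (Wolff et al. (2024)). Koopman methods seek the same convexity for nonlinear systems by lifting the state (Surana and Banaszuk (2016), Yin et al. (2023)). Li and Yin (2026) combine the two ideas, using the linear parameter-varying (LPV) Koopman form of Iacob et al. (2024). Their stability theorem assumes that the lifted model is controllable and detectable, and its error bound contains the modeling residuals. They identify the verification of these assumptions as an open problem.

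Behind that problem lies a more basic one: does a detectable system have a detectable finite-dimensional lifted model at all, and of what size? Exact linear liftings exist only under restrictive structural conditions (Shang et al. (2026), Heeg and Worthmann (2026)). Mohet et al. (2025) and Tang (2026) study detectability of Koopman models in infinite-dimensional spaces. Moment relaxations give optimal estimates for polynomial systems when a rank condition holds (Teng et al. (2024)). Other schemes obtain quadratic programs by freezing coefficients at earlier estimates (Kamaldar (2026), Ji et al. (2026)). To our knowledge, no earlier result gives a finite lifting dimension for all exponentially detectable Lipschitz systems, or an exponential lower bound for estimation that holds for all liftings.

We prove both, for *convex surrogates*. These replace the linear lifted equation by a convex relation that contains the true lifted transitions. Fix the length $L\ge3$ of the window over which the system is detectable, and let $\kappa$ bound its constants as specified in Section 2. For $n_x\ge8$ and $\kappa$ above an absolute constant, the results are as follows.

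| Detectable systems | Sufficient dimension | Necessary in the worst case |
|---|---|---|
| Lipschitz, no input | $L(n_x+2)$ | $n_x$ |
| Lipschitz Jacobian, $n_u\ge1$ inputs | $\min\{n_x\kappa^{O(n_u)},\kappa^{O(n_x)}\}$ | $\max\{n_x,\kappa^{\Omega(\min\{n_x,n_u\})}\}$ |
| Lipschitz, $n_u\ge1$ inputs | $\kappa^{O(n_x)}$ | $\kappa^{\Omega(n_x)}$ |

The sufficient dimensions depend on neither the accuracy nor the estimation horizon, and no Koopman-invariant subspace is needed. For smooth systems with a fixed number of inputs, the dimension grows only linearly with the number of states. The lower bounds hold however the lifting function is parameterized or trained. They do not cover schemes whose model depends on earlier estimates or on a window of past inputs.

We also derive a data-enabled MHE. Its stability follows from a condition that is checked by finitely many linear programs on the offline data, and the liftings constructed here satisfy that condition.

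Several tools come from earlier work. Matching finitely many moments between stages is used in sparse polynomial optimization (Lasserre (2006)) and is dual to approximate linear programming (de Farias and Van Roy (2003)). Padoan et al. (2023) represent convex behaviors by convex combinations of data. Lemma 1 adapts the multiscale construction of Assouad (1983); see Har-Peled and Mendel (2006) and Gottlieb and Krauthgamer (2015) for nearly isometric versions. The lower bound uses the normalization theorem of Forster (2002).

## 2. Preliminaries

### 2.1 Notation

The symbol $\|\cdot\|$ denotes the Euclidean norm or the induced operator norm, and $\mathbb B^d$ is the closed unit ball of $\mathbb R^d$. The vector of ones is $\mathbf 1$, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. A set is $\sigma$-separated if its points are at mutual distance at least $\sigma$. The superscript $o$ marks offline data, and a tilde marks noisy offline measurements.

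The letter $K$ denotes a number of the form $\kappa^a$, where $a$ depends only on $L$ and may change between occurrences. In particular, $K$ is independent of all dimensions. Within proofs, the constants in $O(\cdot)$ are absolute.

### 2.2 System description

Consider

$$x_{k+1}=f(x_k,u_k)+w_k,\qquad y_k=Cx_k+v_k,\tag{1}$$

with $x_k\in\mathcal X\subset\mathbb R^{n_x}$, known inputs $u_k\in\mathcal U\subset\mathbb R^{n_u}$, $n_u\ge1$, and $f:\mathcal X\times\mathcal U\to\mathcal X$. Both sets are compact and convex, and $\mathcal X$ has nonempty interior. Units are chosen so that $\mathcal U\subseteq\mathbb B^{n_u}$ and $\|C\|\le1$. A trajectory is *nominal* if $w=0$ and $v=0$. Let $\kappa\ge2$, and let $L\ge1$ be an integer.

**Assumption 1.** The map $f$ is $\kappa$-Lipschitz on $\mathcal X\times\mathcal U$.

**Assumption 2.** Any two nominal trajectories with the same inputs satisfy

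$$\|x_L-x_L'\|\le\tfrac14\|x_0-x_0'\|+\kappa\sum_{j=0}^{L-1}\|C(x_j-x_j')\|.\tag{2}$$

Assumption 2 is the finite-window form of exponential incremental detectability. It holds for some $L$ and $\kappa$ whenever any robustly exponentially stable estimator exists. To see this, give that estimator the prior $x_0'$ and the outputs $Cx_j'$, so that it returns $x_k'$. The same outputs are a record of $x$ with noise $v_j=C(x_j'-x_j)$. The error bound of the estimator then gives (2) for large $L$.

The following assumption is used only where stated.

**Assumption 3.** The map $f$ is continuously differentiable near $\mathcal X\times\mathcal U$, and $\partial_xf$ is $\kappa$-Lipschitz on $\mathcal X\times\mathcal U$.

### 2.3 Convex Koopman surrogate of controlled systems

**Definition 1.** A *convex surrogate* of dimension $n_z$ consists of a map $\psi:\mathcal X\to\mathbb R^{n_z}$, a matrix $D$ with $D\psi(x)=x$, and convex sets $\mathcal G(u,y)\subseteq\mathbb R^{n_z}\times\mathbb R^{n_z}$ such that

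$$\big(\psi(x),\psi(f(x,u))\big)\in\mathcal G(u,Cx)\qquad\text{for all }(x,u)\in\mathcal X\times\mathcal U.$$

A sequence $(z_k)$ is *compatible* with a nominal trajectory if $(z_k,z_{k+1})\in\mathcal G(u_k,y_k)$ for all $k$. The surrogate is *detectable* if $Dz_k-x_k\to0$ for every nominal trajectory and every sequence compatible with it.

An exact linear Koopman model is the case

$$\mathcal G(u,y)=\{(z,Az+Bu):CDz=y\},$$

and it is detectable if $(A,CD)$ is. The definition also covers bilinear models, LPV models scheduled on $(u,y)$, and all of these with residuals confined to convex sets. For a given lifting, the smallest choice is

$$\mathcal G_\psi(u,y)=\operatorname{conv}\big\{\big(\psi(x),\psi(f(x,u))\big):x\in\mathcal X,\ Cx=y\big\}.\tag{3}$$

**Remark 1.** It matters that $\mathcal G$ depends only on measured signals. Consider the form $z^+=Az+B_0u+\tilde B(p\otimes u)$ with state-dependent $p$, as in Li and Yin (2026). If the first input $u^{(1)}$ is bounded away from zero, every system has this form with $z=x$, $A=0$ and $p=f(x,u)/u^{(1)}$. The pair $(A,CD)$ is then detectable even when $C=0$. Detectability of that pair alone therefore says nothing about the system when $p$ is unknown.

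### 2.4 Problem formulation

Let $n_z^\star$ be the least dimension of a detectable convex surrogate of (1). We ask whether $n_z^\star$ is finite under Assumptions 1–2, how large it can be, and how a surrogate can be used and checked when only data are available.

## 3. Finite-dimensional detectable surrogates

The proof of detectability will compare trajectories through functions $W(x,\xi)$ of size $\|x-\xi\|^2$. Approximating $W(x,\cdot)$ uniformly by finitely many lifting functions would leave a bias. The following lemma gives a small *relative* error, at every point and every scale.

**Lemma 1.** Let $W:\mathcal X^2\to\mathbb R$ be symmetric and zero on the diagonal, and suppose that

$$|W(x,\xi)-W(x',\xi')|\le\Lambda\big(\|x-\xi\|+\|x'-\xi'\|\big)\big(\|x-x'\|+\|\xi-\xi'\|\big).\tag{4}$$

For $0<\epsilon\le1/10$, there are a space $\Psi$ of continuous functions on $\mathcal X$, of dimension at most $\epsilon^{-O(n_x)}$, and a function $V$ such that, for all $x,\xi\in\mathcal X$,

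$$V(x,\cdot)\in\Psi,\qquad |V(x,\xi)-W(x,\xi)|\le O(\epsilon)\Lambda\|x-\xi\|^2.$$

**Proof.** By scaling, assume $\Lambda=1$ and $\operatorname{diam}\mathcal X\le1$. Then (4) gives $|W(x,\xi)|\le\|x-\xi\|^2$.

*(I) Decomposition into scales.* Let $r_l=2^{-l}$ for $l\ge0$. Let $\chi(t)$ equal $2t-1$ on $[\frac12,1]$, $2-t$ on $[1,2]$, and zero elsewhere. Since $\sum_l\chi(t/r_l)=1$ for $0<t\le1$, the functions

$$g_l(x,\xi)=W(x,\xi)\,\chi(\|x-\xi\|/r_l)$$

sum to $W$. They are symmetric and bounded by $4r_l^2$. By (4), they are $O(r_l)$-Lipschitz in each argument.

Let $\mathcal N_l$ be a maximal $\epsilon r_l$-separated subset of $\mathcal X$. For $a\in\mathcal N_l$, put

$$b_a(x)=\max\Big\{0,\,2-\frac{\|x-a\|}{\epsilon r_l}\Big\},\qquad \varphi_a=b_a\Big(\sum_{a'\in\mathcal N_l}b_{a'}^3\Big)^{-1/3}.$$

At each point of $\mathcal X$, some $b_a$ is at least one and at most $5^{n_x}$ are nonzero. Hence $\sum_a\varphi_a^3=1$, and $\varphi_a$ has Lipschitz constant at most $\epsilon^{-O(n_x)}/r_l$. It vanishes at distance $2\epsilon r_l$ or more from $a$.

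Color $\mathcal N_l$ greedily so that each color class is $r_l/\epsilon$-separated. By volume comparison, $J\le(1+2/\epsilon^2)^{n_x}$ colors suffice for every $l$. For color $i$, define

$$\varphi_{l,i}=\sum_{a\text{ of color }i}\varphi_a,\qquad \gamma_{l,i}=r_l^{-2}\sum_{a\text{ of color }i}g_l(a,\cdot).$$

In each sum the supports are disjoint. Moreover, $\varphi_{l,i}\gamma_{l,i}\equiv0$, because $g_l(a,\cdot)$ vanishes within distance $r_l/2$ of $a$ and beyond distance $2r_l$.

*(II) One scale.* Fix $x\ne\xi$. Write $t=\|x-\xi\|$ and $[\phi]=\phi(\xi)-\phi(x)$ for any function $\phi$. Since $\varphi_{l,i}\gamma_{l,i}\equiv0$,

$$-r_l^2\sum_i[\varphi_{l,i}]^3[\gamma_{l,i}]=S_l(x,\xi)+S_l(\xi,x),\tag{5}$$

where

$$S_l(x,\xi)=r_l^2\sum_i\varphi_{l,i}(x)^3\gamma_{l,i}(\xi)=\sum_a\varphi_a(x)^3\sum_{a'\sim a}g_l(a',\xi).$$

Here $a'\sim a$ means that the two points have the same color.

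If $r_l\le2\epsilon t$, then $g_l(x,\xi)=0$ and $|S_l|\le4r_l^2$. These scales contribute $O(\epsilon^2t^2)$ in total.

Suppose that $r_l>2\epsilon t$. A nonzero term with $a'\ne a$ would require

$$r_l/\epsilon\le\|a-a'\|\le2\epsilon r_l+t+2r_l,$$

which is impossible. Therefore

$$S_l(x,\xi)=\sum_a\varphi_a(x)^3g_l(a,\xi)=g_l(x,\xi)+O(\epsilon r_l^2).$$

In this case both $S_l$ and $g_l$ vanish unless $t/3\le r_l\le4t$, which holds for at most four scales. Combining the two cases gives

$$\sum_l|S_l(x,\xi)-g_l(x,\xi)|=O(\epsilon t^2).\tag{6}$$

*(III) Merging the scales.* Let $p\ge4$ be an integer. For each residue $s$ modulo $p$, the series

$$\Phi_{s,i}=\sum_{l\equiv s}r_l^{1/2}\varphi_{l,i},\qquad \Gamma_{s,i}=\sum_{l\equiv s}r_l^{1/2}\gamma_{l,i}$$

converge uniformly. Define

$$V(x,\xi)=-\tfrac12\sum_{s,i}[\Phi_{s,i}]^3[\Gamma_{s,i}].$$

Then $V$ vanishes on the diagonal. Also, $V(x,\cdot)$ lies in the span $\Psi$ of the $8pJ$ functions $\Phi_{s,i}^j\Gamma_{s,i}^{j'}$ with $0\le j\le3$ and $0\le j'\le1$.

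Put $l_*=-\log_2t$. The bounds in step (I) give a number $B\le\epsilon^{-O(n_x)}$ such that

$$r_l^{1/2}\max\big\{|[\varphi_{l,i}]|,|[\gamma_{l,i}]|\big\}\le Br_l^{1/2}\min\{1,t/r_l\}=Bt^{1/2}2^{-|l-l_*|/2}.$$

The set $I=\{l\ge0:-p/2\le l-l_*<p/2\}$ contains at most one index from each residue class. It contains every $l$ with $g_l(x,\xi)\neq0$. The indices outside $I$ contribute $O(Bt^{1/2}2^{-p/4})$ to each of $[\Phi_{s,i}]$ and $[\Gamma_{s,i}]$. By (5),

$$V(x,\xi)=\tfrac12\sum_{l\in I}\big(S_l(x,\xi)+S_l(\xi,x)\big)+O\big(pJB^42^{-p/4}t^2\big).$$

Choose $p=O(n_x\log(1/\epsilon))$ so that $pJB^42^{-p/4}\le\epsilon$. Now (6) and symmetry give $V=W+O(\epsilon t^2)$, and $8pJ\le\epsilon^{-O(n_x)}$. $\square$

In Section 4 the lifting has to be built from an inexact model, so we allow for this now.

**Definition 2.** A *$\Delta$-model* is a pair $(\hat f,\hat C)$ such that $\hat f:\mathcal X\times\mathcal U\to\mathcal X$ is $\kappa$-Lipschitz, $\|\hat C\|\le1$, and

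$$\|\hat f(x,u)-f(x,u)\|\le\Delta,\qquad\|\hat Cx-Cx\|\le\Delta\qquad\text{on }\mathcal X\times\mathcal U.$$

**Theorem 1.** Let Assumptions 1–2 hold. From $\kappa$, $L$ and any $\Delta$-model, one can construct a continuous lifting $\psi$, whose components include $x$ and $\|x\|^2$, of dimension

- (i) $n_z\le K^{n_x}$, or alternatively
- (ii) $n_z\le n_xK^{n_u}$, if Assumption 3 also holds,

with the following property. Take any $x_0,\dots,x_L\in\mathcal X$ and $u_0,\dots,u_{L-1}\in\mathcal U$. Let $\xi_0,\dots,\xi_L$ and $\xi_0^+,\dots,\xi_{L-1}^+$ be random vectors in $\mathcal X$ with $\mathbb E\psi(\xi_j^+)=\mathbb E\psi(\xi_{j+1})$. Then

$$\mathbb E\|\xi_L-x_L\|^2\le\tfrac12\mathbb E\|\xi_0-x_0\|^2+K\sum_{j=0}^{L-1}\mathbb E\rho_j,\tag{7}$$

where

$$\rho_j=\|\xi_j^+-f(\xi_j,u_j)\|^2+\|x_{j+1}-f(x_j,u_j)\|^2+\|C(\xi_j-x_j)\|^2+\Delta^2.$$

In particular, for $\Delta=0$ the surrogate (3) is detectable, and every compatible sequence satisfies

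$$\|Dz_k-x_k\|^2\le2^{-\lfloor k/L\rfloor}(\operatorname{diam}\mathcal X)^2.\tag{8}$$

**Proof.** *(I) Comparison functions.* For $\mathbf u\in\mathcal U^k$ and $i\le k\le L$, let $F_i(x;\mathbf u)$ be the nominal state after $i$ steps from $x$. With $b=2L\kappa^2$, define

$$G_{\mathbf u}(x,\xi)=\|F_k(\xi;\mathbf u)-F_k(x;\mathbf u)\|^2-b\sum_{i<k}\big\|C\big(F_i(\xi;\mathbf u)-F_i(x;\mathbf u)\big)\big\|^2,$$

and let $W_k=\max_{\mathbf u\in\mathcal U^k}G_{\mathbf u}$. These functions are symmetric and vanish on the diagonal. They satisfy (4) with $\Lambda=(1+bL)\kappa^{2L}\le K$, because $|\|p\|^2-\|p'\|^2|\le(\|p\|+\|p'\|)\|p-p'\|$.

Hats denote the same objects built from $(\hat f,\hat C)$. They also satisfy (4). Since $\|\hat F_i-F_i\|\le K\Delta$ and $\|\hat C\hat F_i-CF_i\|\le K\Delta$,

$$|\hat G_{\mathbf u}-G_{\mathbf u}|\le K\Delta\|x-\xi\|,\qquad|\hat W_k-W_k|\le K\Delta\|x-\xi\|.\tag{9}$$

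Put $H_j=W_{L-j}$ in case (i), and $H_j=G_{(u_j,\dots,u_{L-1})}$ in case (ii). In both cases,

$$H_L(x,\xi)=\|x-\xi\|^2,\qquad H_0(x,\xi)\le\tfrac18\|x-\xi\|^2,\tag{10}$$

$$H_{j+1}\big(f(x,u_j),f(\xi,u_j)\big)\le H_j(x,\xi)+b\|C(x-\xi)\|^2.\tag{11}$$

The inequality in (10) follows by squaring (2). Inequality (11) follows by prepending $u_j$ to the input sequence.

*(II) The lifting.* Let $0<\eta\le1/2$. We construct $\psi$, independently of the $x_j$ and $u_j$, so that for $1\le j<L$ there is $V_j$ with $V_j(x,\cdot)\in\operatorname{span}(1,\psi)$ and

$$|V_j(x,\xi)-H_j(x,\xi)|\le\eta\|x-\xi\|^2+K\eta^{-1}\Delta^2.\tag{12}$$

In case (i), apply Lemma 1 to $\hat W_1,\dots,\hat W_{L-1}$ with $\epsilon=\eta/K$. Let $\psi$ consist of $x$, $\|x\|^2$ and bases of the resulting spaces. Then (9) and Young's inequality give (12), and

$$n_z\le n_x+1+L\epsilon^{-O(n_x)}.$$

In case (ii), let $\mathcal U_\epsilon\subseteq\mathcal U$ be an $\epsilon$-net with at most $(3/\epsilon)^{n_u}$ points. Let $\psi$ consist of

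$$\hat F_i(x;\bar{\mathbf u}),\quad\|\hat F_i(x;\bar{\mathbf u})\|^2,\quad\|\hat C\hat F_i(x;\bar{\mathbf u})\|^2\qquad(0\le i<L,\ \bar{\mathbf u}\in\mathcal U_\epsilon^i).\tag{13}$$

Thus $n_z\le L(n_x+2)(3/\epsilon)^{n_u(L-1)}$. Expanding the squares shows that $\hat G_{\bar{\mathbf u}}(x,\cdot)\in\operatorname{span}(1,\psi)$ for every sequence $\bar{\mathbf u}$ in $\mathcal U_\epsilon$ of length less than $L$.

Round each entry of $\mathbf u$ to the net to obtain $\bar{\mathbf u}$. The two resulting trajectories from any initial state differ by at most $K\epsilon$. By the chain rule and Assumption 3,

$$\|\partial_xF_i(x;\mathbf u)-\partial_xF_i(x;\bar{\mathbf u})\|\le K\epsilon.$$

Integration along the segment from $x$ to $\xi$ gives $|G_{\mathbf u}-G_{\bar{\mathbf u}}|\le K\epsilon\|x-\xi\|^2$. With $\epsilon=\eta/K$ and (9), the function $V_j=\hat G_{\bar{\mathbf u}}$ satisfies (12).

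*(III) Proof of (7).* Write

$$E_j=\mathbb E\|\xi_j-x_j\|^2,\qquad h_j=\mathbb EH_j(x_j,\xi_j),\qquad \bar\rho=\sum_j\mathbb E\rho_j.$$

Since $\psi$ contains $x$ and $\|x\|^2$,

$$E_{j+1}=\mathbb E\|\xi_j^+-x_{j+1}\|^2\le3\kappa^2E_j+3\mathbb E\rho_j.$$

Hence $E_j\le K(E_0+\bar\rho)$ for all $j\le L$. By (4) and (11),

$$H_{j+1}(x_{j+1},\xi_j^+)\le H_j(x_j,\xi_j)+b\rho_j+\Lambda\big(\|\xi_j^+-x_{j+1}\|+\kappa\|\xi_j-x_j\|\big)\sqrt{2\rho_j}.$$

For $j+1<L$, the function $V_{j+1}(x_{j+1},\cdot)$ has the same expectation at $\xi_j^+$ and at $\xi_{j+1}$. So (12) gives

$$h_{j+1}\le\mathbb EH_{j+1}(x_{j+1},\xi_j^+)+2\eta E_{j+1}+K\eta^{-1}\Delta^2.$$

This also holds for $j+1=L$, because $H_L(x_L,\cdot)\in\operatorname{span}(1,\psi)$. Young's inequality now yields

$$h_{j+1}\le h_j+\eta E_j+3\eta E_{j+1}+K\eta^{-1}\mathbb E\rho_j.$$

Summing over $j$ and using (10), we obtain

$$E_L\le\big(\tfrac18+K\eta\big)E_0+K\eta^{-1}\bar\rho,$$

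with $K$ independent of $\eta$. The choice $\eta=1/(4K)$ proves (7) and both dimension bounds.

*(IV) Proof of (8).* Let $(z_k)$ be compatible with a nominal trajectory through (3). There are finitely supported random vectors $\xi_k$ with

$$C\xi_k=y_k,\qquad z_k=\mathbb E\psi(\xi_k),\qquad z_{k+1}=\mathbb E\psi(f(\xi_k,u_k)).$$

With $\xi_k^+=f(\xi_k,u_k)$ and $\Delta=0$, all $\rho_k$ vanish. Thus $E_{k+L}\le E_k/2$. Jensen's inequality gives $\|Dz_k-x_k\|^2\le E_k$, which proves (8). $\square$

**Remark 2.** If the system has no input, that is, if $\mathcal U$ is a single point, no rounding is needed. The lifting (13) then works under Assumptions 1–2 alone, with $n_z\le L(n_x+2)$.

## 4. Data-enabled moving horizon estimation

We now take $f$ and $C$ to be unknown. As in Wolff et al. (2024) and Li and Yin (2026), states are measured offline but not online.

### 4.1 Training process

The data are $T$ nominal transitions from one or more experiments, with $x_i^{o+}=f(x_i^o,u_i^o)$ and $y_i^o=Cx_i^o$. We record $(\tilde x_i^o,u_i^o,\tilde x_i^{o+},\tilde y_i^o)$. Measured states are projected onto $\mathcal X$, which does not increase their errors.

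**Assumption 4.** Every offline measurement error has norm at most $\delta$. Every point of $\mathcal X\times\mathcal U$ is within distance $\delta$ of some $(x_i^o,u_i^o)$.

Choose a $\kappa$-Lipschitz map $\hat f:\mathcal X\times\mathcal U\to\mathcal X$ and a matrix with $\|\hat C\|\le1$ such that, for all $i$,

$$\|\hat f(\tilde x_i^o,u_i^o)-\tilde x_i^{o+}\|\le(1+\kappa)\delta,\qquad\|\hat C\tilde x_i^o-\tilde y_i^o\|\le2\delta.\tag{14}$$

The true pair satisfies (14), so a choice exists. Every point of $\mathcal X\times\mathcal U$ is within $2\delta$ of some $(\tilde x_i^o,u_i^o)$. Hence any choice is a $\Delta$-model with $\Delta=7\kappa\delta$, and Theorem 1 turns it into a lifting. The fitted model is used for nothing else.

The estimator below also accepts any other lifting that contains $x$ and $\|x\|^2$, such as one completed by a neural network.

### 4.2 Data-enabled MHE in lifted space

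Let $\mathcal H=[\psi(\tilde x_1^o),\dots,\psi(\tilde x_T^o)]$. A lifted transition is represented by a matrix $\alpha_j\in\mathbb R^{T\times T}$ with nonnegative entries:

$$z_j=\mathcal H\alpha_j\mathbf 1,\qquad z_{j+1}=\mathcal H\alpha_j^\top\mathbf 1,\qquad\alpha_j\ge0,\qquad\mathbf 1^\top\alpha_j\mathbf 1=1.\tag{15}$$

Entry $(i,l)$ is the weight of a move from sample $i$ to sample $l$. Its cost is

$$M(u,y)_{il}=\|\tilde x_l^o-\tilde x_i^{o+}\|^2+\|u-u_i^o\|^2+\|y-\tilde y_i^o\|^2.$$

Let $z^{\rm sq}$ be the coordinate of $z$ that corresponds to $\|x\|^2$, and put

$$\mathcal E(z,x)=z^{\rm sq}-2x^\top Dz+\|x\|^2.$$

This function is affine in $z$ and satisfies $\mathcal E(\psi(\xi),x)=\|\xi-x\|^2$. Hence $\mathcal E(z,x)\ge\|Dz-x\|^2$ on $\operatorname{conv}\psi(\mathcal X)$.

Let $\hat x_0$ be an initial guess, $N$ the horizon, $k_0=\max\{0,k-N\}$ and $\lambda=2^{-1/L}$. At time $k\ge1$, solve the linear program

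$$\min_{z,\alpha}\ \lambda^{k-k_0}\mathcal E(z_{k_0},\hat x_{k_0})+\sum_{j=k_0}^{k-1}\lambda^{k-j}\langle M(u_j,y_j),\alpha_j\rangle\quad\text{s.t. (15) for }k_0\le j<k,\tag{16}$$

and set $\hat x_k=Dz_k^*$ for any minimizer. The program is always feasible, and $\hat x_k\in\mathcal X$. After eliminating $z$, it has at most $N(n_z+1)$ equality constraints, regardless of $T$.

### 4.3 Stability analysis

**Definition 3.** The lifting *passes the data test with gain $\gamma$* if the following holds. For all sample indices $i_0,\dots,i_L$ and all $(z,\alpha)$ satisfying (15) for $0\le j<L$,

$$\mathcal E(z_L,\tilde x^o_{i_L})\le\tfrac12\mathcal E(z_0,\tilde x^o_{i_0})+\gamma\sum_{j=0}^{L-1}\Big(\langle M(u^o_{i_j},\tilde y^o_{i_j}),\alpha_j\rangle+\|\tilde x^o_{i_{j+1}}-\tilde x^{o+}_{i_j}\|^2+\delta^2\Big).\tag{17}$$

For given $\gamma$, the test consists of $T^{L+1}$ linear programs. They involve neither $f$ nor $C$.

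**Theorem 2.** Let Assumptions 1 and 4 hold.

(a) Suppose that a lifting containing $x$ and $\|x\|^2$ passes the data test with gain $\gamma$. There are $c>0$, $\theta\in(0,1)$ and $N_0$, depending only on $(\gamma,\kappa,L)$, such that for all $N\ge N_0$ and all trajectories of (1) in $\mathcal X$,

$$\|x_k-\hat x_k\|^2\le c\Big(\theta^k\|x_0-\hat x_0\|^2+\sum_{j<k}\theta^{k-j}\big(\|w_j\|^2+\|v_j\|^2\big)+\delta^2\Big).\tag{18}$$

(b) If Assumption 2 also holds, the liftings obtained from (14) and Theorem 1 pass the test with $\gamma=K$, independently of $T$, $\delta$ and the dimensions.

**Proof.** *(I) Part (b).* Apply (7) with $x_j=\tilde x^o_{i_j}$ and $u_j=u^o_{i_j}$. Let $(\xi_j,\xi_j^+)$ equal $(\tilde x_i^o,\tilde x_l^o)$ with probability $(\alpha_j)_{il}$, and let $\xi_L=\xi_{L-1}^+$. The required moment equalities follow from (15). Since the true pair satisfies (14),

$$\begin{aligned}
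\|\tilde x_l^o-f(\tilde x_i^o,u_j)\|&\le\|\tilde x_l^o-\tilde x_i^{o+}\|+\kappa\|u_j-u_i^o\|+(1+\kappa)\delta,\\
\|x_{j+1}-f(x_j,u_j)\|&\le\|\tilde x^o_{i_{j+1}}-\tilde x^{o+}_{i_j}\|+(1+\kappa)\delta,\\
\|C(\tilde x_i^o-x_j)\|&\le\|\tilde y_i^o-\tilde y^o_{i_j}\|+4\delta.
\end{aligned}$$

As $\Delta=7\kappa\delta$, the quantity $\mathbb E\rho_j$ is at most $K$ times the $j$th summand in (17). Thus (7) implies (17).

*(II) Part (a): upper bound on the optimal cost.* We follow the discounting argument of Knüfer and Müller (2018). In the rest of the proof, $c$ denotes constants that depend only on $(\gamma,\kappa,L)$.

For each time $j$, choose $i_j$ with $(x^o_{i_j},u^o_{i_j})$ within $\delta$ of the online pair $(x_j,u_j)$. Put $a_j=\tilde x^o_{i_j}$ and $s_j=\|w_j\|^2+\|v_j\|^2+\delta^2$. Then

$$\|a_j-x_j\|\le2\delta,\qquad\|\tilde y^o_{i_j}-y_j\|\le\|v_j\|+2\delta,\qquad\|a_{j+1}-\tilde x^{o+}_{i_j}\|\le\|w_j\|+(3+\kappa)\delta.\tag{19}$$

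Placing the whole weight of $\alpha_j$ on $(i_j,i_{j+1})$ is feasible in (16). The optimal cost therefore satisfies

$$V_k^*\le\lambda^{k-k_0}\|a_{k_0}-\hat x_{k_0}\|^2+c\sum_{j=k_0}^{k-1}\lambda^{k-j}s_j.\tag{20}$$

*(III) Part (a): bound on the error.* For a minimizer, write $E_j=\mathcal E(z_j^*,a_j)$ and $m_j=\langle M(u_j,y_j),\alpha_j^*\rangle$. By (19),

$$\langle M(u^o_{i_j},\tilde y^o_{i_j}),\alpha_j^*\rangle\le2m_j+cs_j.$$

So (17) gives, within the window,

$$E_{j+L}\le\lambda^LE_j+c\sum_{\tau=j}^{j+L-1}(m_\tau+s_\tau).\tag{21}$$

Assumption 1 gives, for all $i$ and $l$,

$$\|\tilde x_l^o-a_{j+1}\|\le\|\tilde x_l^o-\tilde x_i^{o+}\|+\kappa\|\tilde x_i^o-a_j\|+\kappa\|u_i^o-u_j\|+\|w_j\|+3(1+\kappa)\delta.$$

Squaring and averaging with the weights $\alpha_j^*$ yields $E_{j+1}\le c(E_j+m_j+s_j)$. Use (21) on complete blocks of length $L$, and this one-step bound on the fewer than $L$ remaining steps. The result is

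$$E_k\le c\lambda^{k-k_0}E_{k_0}+c\sum_{j=k_0}^{k-1}\lambda^{k-j}(m_j+s_j).$$

We also have

$$E_{k_0}\le2\mathcal E(z^*_{k_0},\hat x_{k_0})+2\|a_{k_0}-\hat x_{k_0}\|^2,\qquad\|x_k-\hat x_k\|^2\le2E_k+8\delta^2.$$

Together with (20), these inequalities give, for some $c_1\ge1$,

$$\|x_k-\hat x_k\|^2\le c_1\lambda^{k-k_0}\|x_{k_0}-\hat x_{k_0}\|^2+c_1\sum_{j=k_0}^{k-1}\lambda^{k-j}s_j.$$

Let $\theta=\sqrt\lambda$, and choose $N_0\ge1$ with $c_1\theta^{N_0}\le1$. On a full window the first coefficient is at most $\theta^N$. Iterating back to time zero gives

$$\|x_k-\hat x_k\|^2\le c_1\theta^k\|x_0-\hat x_0\|^2+c_1\sum_{j<k}\theta^{k-j}s_j,$$

which implies (18). $\square$

**Remark 3.** Because of the term $\delta^2$, every lifting passes the test with some large gain, so the test is informative through the size of $\gamma$. A gain that stays bounded as $\delta\to0$ is achievable exactly when the system is detectable. One direction is Theorem 2(b). For the other, apply (17) to index paths that follow two nominal trajectories, and let $\delta\to0$. This gives

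$$\|x_L-x_L'\|^2\le\tfrac12\|x_0-x_0'\|^2+\gamma\sum_{j<L}\|C(x_j-x_j')\|^2.$$

Four iterations yield an inequality of the form (2) with window $4L$.

## 5. Lower bounds on the lifting dimension

We now show that both exponential dependences in Theorem 1 are necessary.

### 5.1 Process description

The process stores a point of a finite plane and, in response to the input, tests it against a line. Two consecutive tests determine the point.

Let $q\ge5$ be prime, $d\ge1$ and $0<\sigma\le1/2$. Let $\mathcal T\subset\mathbb F_q\setminus\{0,\pm1\}$ contain one element of each pair $\{t,t^{-1}\}$. Then $|\mathcal T|=(q-3)/2$, and $tt'\ne1$ for all $t,t'\in\mathcal T$.

For now, let $\mathcal U$ be a ball of any radius. Suppose we are given $\sigma$-separated families

$$\{s_a:a\in\mathbb F_q\}\subset\mathbb B^d,\qquad\{\upsilon_{t,c}:t\in\mathcal T,\ c\in\mathbb F_q\}\subset\mathcal U.\tag{22}$$

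Fix a smooth function $\beta:\mathbb R\to[0,1]$ with $\beta(0)=1$ and $\beta=0$ on $[1/9,\infty)$. Let $\zeta=(\zeta^1,\zeta^2)\in\mathbb R^d\times\mathbb R^d$. If $(\zeta,u)$ is at distance $r<\sigma/3$ from some $(s_a,s_b,\upsilon_{t,c})$, that point is unique. We then put $\chi=\beta(r^2/\sigma^2)$ and

$$h(\zeta,u)=\big(\chi,\ (1-\chi)\zeta,\ \chi\,(\zeta-(s_a,s_b)),\ \chi\,s_{a+tb-c}\big).$$

Elsewhere, put $\chi=0$ and $h=(0,\zeta,0,0)$. The map $h$ is smooth. On $\mathbb B^d\times\mathbb B^d\times\mathcal U$ it has norm at most $3$, and its first two derivatives have norms $O(\sigma^{-1})$ and $O(\sigma^{-2})$.

The process has state $(\zeta^1,\zeta^2,y)\in\mathbb B^d\times\mathbb B^d\times3\mathbb B^{5d+1}$, output $y$, and dynamics

$$\zeta^1_{k+1}=\zeta^2_k,\qquad\zeta^2_{k+1}=\zeta^1_k,\qquad y_{k+1}=h(\zeta_k,u_k).\tag{23}$$

Its state dimension is $7d+1$.

**Proposition 1.** There is an absolute constant $\kappa_0\ge1$ such that (23) satisfies Assumptions 1–3 with $\kappa=\kappa_0\sigma^{-2}$, for every $L\ge3$.

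**Proof.** Assumptions 1 and 3 follow from the derivative bounds. Consider two nominal trajectories with the same inputs. The distance $e=\|\zeta_k-\zeta_k'\|$ is constant in $k$. Put $\tau=\|y_1-y_1'\|+\|y_2-y_2'\|$. We claim that $e\le17\tau/\sigma$.

For scalars $\vartheta\ge1/2$ and $\vartheta'$, and vectors $p,p'$ with $\|p'\|\le2$,

$$\|p-p'\|\le2\|\vartheta p-\vartheta'p'\|+4|\vartheta-\vartheta'|.\tag{24}$$

If $\chi\le1/2$ on one of the trajectories at time 0 or 1, apply (24) to the first two blocks of $h$. This gives $e\le6\tau$. If $6\tau\ge\sigma$, then $e\le2\sqrt2\le17\tau/\sigma$.

In the remaining case, all four values of $\chi$ exceed $1/2$, and $6\tau<\sigma$. Let $(s_a,s_b)$ and $(s_{a'},s_{b'})$ be the points associated with $\zeta_0$ and $\zeta_0'$. Let $\upsilon_{t_k,c_k}$ be the point associated with the common input $u_k$. By (24), the vectors $s$ in the last block of $h$ differ by less than $\sigma$ at both times, so they coincide. Hence

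$$(a-a')+t_0(b-b')=0,\qquad(b-b')+t_1(a-a')=0.$$

Since $t_0t_1\ne1$, we get $(a,b)=(a',b')$. The third block of $h$ and (24) now give $e\le6\tau$. This proves the claim.

Finally, $\|x_L-x_L'\|\le O(\sigma^{-1})e\le O(\sigma^{-2})\tau$, which implies (2). $\square$

### 5.2 Failure of low-dimensional liftings

Distinct lines share at most one point. In low dimension, however, the convex hulls of the images of most lines have a point in common.

We use the following theorem of Forster (2002). Suppose that $a_1,\dots,a_m\in\mathbb R^p$, $m\ge p$, and any $p$ of these vectors are linearly independent. Then there is an invertible matrix $A$ such that the unit vectors $e_i=Aa_i/\|Aa_i\|$ satisfy $\frac1m\sum_ie_ie_i^\top=I/p$.

**Lemma 2.** For every map $\Theta:\mathbb F_q^2\to\mathbb R^{p-1}$, some point belongs to $\operatorname{conv}\Theta(\ell)$ for all but at most $8p^2q$ of the affine lines $\ell\subset\mathbb F_q^2$.

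**Proof.** There are $q^2+q$ lines, so we may assume $p<q$. We may also assume that any $p$ of the vectors $(1,\Theta(\omega))$ are independent. Indeed, such maps are dense. Along a subsequence of approximating maps, the exceptional set of lines is fixed and the common points converge.

Forster's theorem gives $A$ and unit vectors $e_\omega$, $\omega\in\mathbb F_q^2$. Let $\mu$ be their mean. Let $\mu_\ell$ and $\Sigma_\ell$ be the means of $e_\omega$ and $e_\omega e_\omega^\top$ over the line $\ell$. Put

$$g_\omega=(e_\omega-\mu,\ e_\omega e_\omega^\top-I/p),$$

with the Frobenius norm on the second component. Then $\sum_\omega g_\omega=0$ and $\sum_\omega\|g_\omega\|^2\le2q^2$.

Each point lies on $q+1$ lines, and each pair of distinct points lies on exactly one. Therefore

$$\sum_\ell\big(\|\mu_\ell-\mu\|^2+\|\Sigma_\ell-I/p\|_F^2\big)=\frac1{q^2}\sum_\ell\Big\|\sum_{\omega\in\ell}g_\omega\Big\|^2=\frac1q\sum_\omega\|g_\omega\|^2\le2q.$$

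For all but at most $8p^2q$ lines, both norms on the left are thus at most $1/(2p)$. For such a line, $\|\Sigma_\ell^{-1}(\mu-\mu_\ell)\|\le1$. The weights

$$\pi_\omega=\tfrac1q\big(1+e_\omega^\top\Sigma_\ell^{-1}(\mu-\mu_\ell)\big),\qquad\omega\in\ell,$$

are then nonnegative and satisfy $\sum_{\omega\in\ell}\pi_\omega e_\omega=\mu$.

It follows that $A^{-1}\mu$ is a nonnegative combination of the vectors $(1,\Theta(\omega))$, $\omega\in\ell$. Its first coordinate is positive, by the definition of $\mu$. Dividing by that coordinate gives a point of $\operatorname{conv}\Theta(\ell)$ that does not depend on $\ell$. $\square$

**Proposition 2.** Consider any convex surrogate of (23) with $148n_z^2\le q$. There is a periodic sequence $(z_k)$ that is compatible with each of two nominal trajectories whose states are at least $\sigma$ apart at all times. In particular, the surrogate is not detectable.

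**Proof.** Let $y_*=(1,0,0,s_0)$. Apply Lemma 2 with $p=2n_z+1$ to

$$\Theta(a,b)=\big(\psi(s_a,s_b,y_*),\ \psi(s_b,s_a,y_*)\big).$$

Let $(z,z')$ be the resulting point, and call a line $\ell$ *good* if $(z,z')\in\operatorname{conv}\Theta(\ell)$. For $t\in\mathcal T$ and $c\in\mathbb F_q$, define

$$\ell_{t,c}=\{(a,b):a+tb=c\},\qquad\ell'_{t,c}=\{(a,b):b+ta=c\}.$$

If $(a,b)\in\ell_{t,c}$, the input $\upsilon_{t,c}$ takes $(s_a,s_b,y_*)$ to $(s_b,s_a,y_*)$. By convexity, $(z,z')\in\mathcal G(\upsilon_{t,c},y_*)$ whenever $\ell_{t,c}$ is good. In the same way, $(z',z)\in\mathcal G(\upsilon_{t,c},y_*)$ whenever $\ell'_{t,c}$ is good.

Each family contains $q|\mathcal T|$ lines. Since $q\ge148n_z^2\ge16p^2+4$,

$$(q-1)|\mathcal T|=\tfrac12(q-1)(q-3)>\tfrac12q(q-4)\ge8p^2q.$$

So each family contains more than $|\mathcal T|$ good lines. We can therefore choose two distinct parallel good lines $\ell_{t,c_1}$ and $\ell_{t,c_2}$, and a good line $\ell'_{t',c'}$.

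Because $tt'\ne1$, the line $\ell_{t,c_i}$ meets $\ell'_{t',c'}$ in a point $(a_i,b_i)$. These two points are distinct. Start the process at $(s_{a_i},s_{b_i},y_*)$ and alternate the inputs $\upsilon_{t,c_i}$ and $\upsilon_{t',c'}$. The resulting trajectories have constant output $y_*$ and remain at least $\sigma$ apart. The sequence $z,z',z,z',\dots$ is compatible with both. $\square$

**Remark 4.** The proof uses neither continuity of $\psi$ nor linearity of the reconstruction. Any map from $z_k$ to a state estimate has error at least $\sigma/2$ infinitely often on one of the two trajectories.

Proposition 2 also applies to any MHE whose stage cost, given $(u,y)$, is a nonnegative convex function of $(z,z^+)$ that vanishes on nominal lifted transitions. The zero sets of such a cost form a convex surrogate. The false periodic sequence then has zero stage cost over every horizon.

### 5.3 Worst-case dimension

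**Theorem 3.** Let $L\ge3$, $n_x\ge8$, $n_u\ge1$ and $\kappa\ge4\kappa_0$.

(i) Some system satisfying Assumptions 1–2 has

$$n_z^\star\ge\tfrac1{18}(\kappa/\kappa_0)^{n_x/56}.$$

(ii) Some system satisfying Assumptions 1–3 has

$$n_z^\star\ge\tfrac1{18}(\kappa/\kappa_0)^{\min\{n_x,n_u\}/56}.$$

**Proof.** Put $\sigma=(\kappa_0/\kappa)^{1/2}$ and $d=\lfloor(n_x-1)/7\rfloor\ge n_x/14$. If $n_x>7d+1$, pad (23) with states that range over a unit ball and are mapped to zero. This affects neither proposition.

Let $\nu=n_x$ in case (i) and $\nu=\min\{n_x,n_u\}$ in case (ii). Put $Q=\sigma^{-\nu/14}$. The claim is that $n_z^\star\ge\sqrt Q/18$, which is trivial if $Q<324$. Otherwise, Bertrand's postulate gives a prime $q\in(Q/2,Q]$.

By volume comparison, $\mathbb B^m$ contains a $\sigma$-separated set of at least $\sigma^{-m}$ points. Since $q\le\sigma^{-d}$, the points $s_a$ in (22) exist.

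In case (ii) we also have $q^2\le\sigma^{-n_u}$. So the points $\upsilon_{t,c}$ exist in $\mathcal U=\mathbb B^{n_u}$, and Proposition 1 gives Assumptions 1–3.

In case (i), place the points $\upsilon_{t,c}$ along a diameter of $R\,\mathbb B^{n_u}$, where $R=q^2$. Then divide the state and input sets by $R$, and replace $f(x,u)$ by $f(Rx,Ru)/R$. The input set becomes the unit ball. The constants in Assumptions 1–2 and the value of $n_z^\star$ do not change.

In both cases, Proposition 2 gives $n_z^\star>\sqrt{q/148}>\sqrt Q/18$. $\square$

**Corollary 1.** For the parameters of Theorem 3, and with implied constants that depend only on $L$,

$$\sup_{\text{Assumptions 1–2}}\log n_z^\star=\Theta(n_x\log\kappa),$$

$$\sup_{\text{Assumptions 1–3}}\log n_z^\star=\Theta\big(\min\{n_x,n_u\}\log\kappa+\log n_x\big).$$

**Proof.** The upper bounds follow from Theorem 1 with $\Delta=0$. Since $D\psi(x)=x$ on a set with interior, $n_z^\star\ge n_x\ge8$. This gives the term $\log n_x$ and absorbs the factor $1/18$ in Theorem 3. Finally, $\log(\kappa/\kappa_0)$ is at least an absolute positive multiple of $\log\kappa$ when $\kappa\ge4\kappa_0$. $\square$

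In particular, no bound in terms of $n_x$ and $n_u$ alone is possible. The required lifting dimension is already unbounded over smooth detectable systems with eight states and one input.

## 6. Conclusion

For Lipschitz systems on compact convex invariant sets, exponential detectability always passes to a finite-dimensional convex Koopman surrogate. For a fixed detectability window, and in the parameter range of Theorem 3, we determined the logarithm of the worst-case lifting dimension up to constant factors. For smooth systems with fixed constants and a fixed number of inputs, a dimension linear in the number of states suffices. The surrogates lead to a data-enabled MHE whose stability condition is checked on the offline data and involves no controllability assumption.

These results concern dimension and stability, and they do not imply computational efficiency. Assumption 4 requires on the order of $\delta^{-(n_x+n_u)}$ samples when $\mathcal U$ has interior, and (16) has $NT^2$ weights. The constants in the upper and lower exponents do not match. The lower bounds apply to one-step convex models with a lifting of the state alone, and they do not cover models scheduled on earlier estimates or on a window of inputs.

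## References

Allan, D.A., Rawlings, J.B., and Teel, A.R. (2021). Nonlinear detectability and incremental input/output-to-state stability. *SIAM Journal on Control and Optimization*, 59.

Assouad, P. (1983). Plongements lipschitziens dans $\mathbb R^n$. *Bulletin de la Société Mathématique de France*, 111.

de Farias, D.P. and Van Roy, B. (2003). The linear programming approach to approximate dynamic programming. *Operations Research*, 51.

Forster, J. (2002). A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, 65.

Gottlieb, L.-A. and Krauthgamer, R. (2015). A nonlinear approach to dimension reduction. *Discrete & Computational Geometry*, 54.

Har-Peled, S. and Mendel, M. (2006). Fast construction of nets in low-dimensional metrics and their applications. *SIAM Journal on Computing*, 35.

Heeg, J. and Worthmann, K. (2026). Limitations of LTI Koopman modeling for nonlinear control systems. arXiv:2604.25290.

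Iacob, L.C., Tóth, R., and Schoukens, M. (2024). Koopman form of nonlinear systems with inputs. *Automatica*, 162.

Ji, J., Heiland, J., Karachalios, D.S., and Abbas, H.S. (2026). LPV updates for sequentially linearized moving horizon estimation of nonlinear systems. arXiv:2606.12177.

Kamaldar, M. (2026). Nonlinear moving-horizon estimation using state- and control-dependent models. arXiv:2604.00309.

Knüfer, S. and Müller, M.A. (2018). Robust global exponential stability for moving horizon estimation. *IEEE Conference on Decision and Control*.

Lasserre, J.B. (2006). Convergent SDP-relaxations in polynomial optimization with sparsity. *SIAM Journal on Optimization*, 17.

Li, X. and Yin, X. (2026). Learning-based data-enabled moving horizon estimation with application to membrane-based biological wastewater treatment process. arXiv:2602.13957.

Mohet, J., Mauroy, A., and Winkin, J.J. (2025). A dual Koopman approach to observer design for nonlinear systems. arXiv:2503.08345.

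Padoan, A., Dörfler, F., and Lygeros, J. (2023). Data-driven representations of conical, convex, and affine behaviors. *IEEE Conference on Decision and Control*.

Schiller, J.D., Muntwiler, S., Köhler, J., Zeilinger, M.N., and Müller, M.A. (2023). A Lyapunov function for robust stability of moving horizon estimation. *IEEE Transactions on Automatic Control*, 68.

Shang, X., Haseli, M., Cortés, J., and Zheng, Y. (2026). On the existence of Koopman linear embeddings for controlled nonlinear systems. arXiv:2602.14537.

Surana, A. and Banaszuk, A. (2016). Linear observer synthesis for nonlinear systems using Koopman operator framework. *IFAC-PapersOnLine*, 49.

Tang, W. (2026). Koopman observability of nonlinear systems and data-driven Koopman–Luenberger observer. arXiv:2609.36334.

Teng, S., Zhang, H., Jin, D., Jasour, A., Ghaffari, M., and Carlone, L. (2024). GMKF: Generalized moment Kalman filter for polynomial systems with arbitrary noise. arXiv:2403.04712.

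Willems, J.C., Rapisarda, P., Markovsky, I., and De Moor, B.L.M. (2005). A note on persistency of excitation. *Systems & Control Letters*, 54.

Wolff, T.M., Lopez, V.G., and Müller, M.A. (2024). Robust data-driven moving horizon estimation for linear discrete-time systems. *IEEE Transactions on Automatic Control*, 69.

Yin, X., Qin, Y., Liu, J., and Huang, B. (2023). Data-driven moving horizon state estimation of nonlinear processes using Koopman operator. *Chemical Engineering Research and Design*, 200.
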